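# On the Price of Beating Robust Solutions in Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

A static robust solution is a 2-approximation for two-stage stochastic linear optimization when the right hand side is non-negative and symmetrically distributed (Bertsimas and Goyal). We ask what any algorithm must pay to do better. We answer this for continuous variables and independent right hand sides that share, up to scaling, a fixed bounded distribution $\nu$. First, the stochasticity gap of $\nu$ is exactly the approximability threshold: every smaller constant ratio is NP-hard, even under complete recourse. In particular, the factor two is optimal for the uniform distribution on a hypercube.

Second, suppose that the worst-case recourse cost of an optimal solution is at most $\lambda$ times the robust cost. For algorithms that see the second stage only through scenarios of their choice, a ratio $\alpha$ below the gap takes $\lambda^{\Gamma_\nu(\alpha)+o(1)}$ scenarios in the worst case, up to a factor polynomial in the dimensions. The exponent is given by a one-dimensional inequality. It is at most $2/\alpha-1$ for symmetric $\nu$, and about $0.31$ for the uniform distribution and $\alpha=1.2$.

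If the costs are also uncertain, the stochasticity gap is known to be unbounded. We show that the threshold is still two for randomized algorithms, provided that the joint distribution is symmetric, can be sampled, and has unimodal cost marginals. Without unimodality, every constant ratio is NP-hard.

*Key words:* robust optimization; stochastic optimization; stochasticity gap; hardness of approximation; scenario complexity

*MSC2000 Subject Classification:* Primary: 90C15, 90C60

---

**1. Introduction.** A two-stage stochastic linear problem can be approximated from two opposite ends. At one end, we sample scenarios and solve the sampled problem (see Shapiro and Nemirovski [19]). Shmoys and Swamy [20] and Charikar et al. [5] obtain a ratio of $1+\epsilon$ from a number of samples that is polynomial in the problem size and in the factor $\lambda$ by which second-stage prices exceed first-stage prices. When the distribution is an arbitrary black box, a linear dependence on $\lambda$ is unavoidable [20]. Sampling is therefore expensive when a shortfall is rare and very costly.

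At the other end, we plan for the largest possible demand. Bertsimas and Goyal [2] prove that this static robust solution costs at most twice the stochastic optimum if the right hand side is symmetric, whatever the value of $\lambda$. They call the ratio of the two costs the *stochasticity gap*. They show that it equals two for an instance with the uniform distribution on a hypercube, and that it is unbounded under cost uncertainty. Bertsimas et al. [3] extend the analysis to general convex sets and to several stages.

The tight examples in [2] limit only static solutions, and they are easy to solve by other means. The known hardness results do not explain the factor two either. For independent uniform data and fixed recourse, they concern exact or highly accurate solutions; see Dyer and Stougie [9], Hanasusanto et al. [13] and Buchheim [4]. The inapproximability result of Feige et al. [11] concerns the worst-case objective, which is easy on a hypercube.

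Between the two ends, one can sample less and add a safety margin. For chance constraints, this idea goes back to Nemirovski and Shapiro [17], who amplify the samples. Choi et al. [6, 7] scale the decision, and show that this saves a power of the sample size as the risk level tends to zero, under assumptions on the tails of a fixed distribution. Our algorithm uses the same device. We need a bound that is uniform in the dimension and controls expected cost, as well as a lower bound against all other choices of scenarios.

In this paper, we show that the stochasticity gap of a product distribution is a computational barrier, and we determine the number of scenarios needed to reach each ratio below it. We also show that the unbounded gap under cost uncertainty is not such a barrier.

**1.1 Models.** We consider the problem $\Pi_{Stoch}(b)$ of [2] with continuous variables:

$$
\begin{aligned}
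z_{Stoch}(b)=\min\ \ & c^Tx+\mathbb E_\mu[d^Ty(\omega)]\\
& Ax+By(\omega)\ge b(\omega),\quad \forall\omega\in\Omega,\\
& x\in\mathbb R_+^{n_1},\quad y(\omega)\in\mathbb R_+^{n_2}.
\end{aligned}\tag{1.1}
$$

Here $c,d\ge0$ and $b(\omega)\in\mathbb R^m_+$, while $A$ and $B$ are arbitrary. Let $n=m+n_1+n_2$. The robust problem $\Pi_{Rob}(b)$ uses a single $y$ for all scenarios. We assume that it is feasible and denote its value by $z_{Rob}(b)$. In $\Pi_{Stoch}(b,d)$, the cost vector $d(\omega)\ge 0$ is uncertain as well. Let

$$Q(x,b,d)=\min\{d^Ty\mid By\ge b-Ax,\ y\ge0\}\in[0,\infty],$$

and omit $d$ when it is fixed. The function $Q$ is polyhedral, convex and positively homogeneous in $(x,b)$. It is positively homogeneous in $d$, and nondecreasing in both $b$ and $d$.

Let $F(x)=c^Tx+\mathbb E_\mu[Q(x,b,d)]$ if $x$ is feasible in every scenario, and $F(x)=\infty$ otherwise. An algorithm has *ratio* $\alpha$ if its output satisfies $\mathbb E[F(x)]\le\alpha\, z_{Stoch}$, where the expectation is over its own randomness.

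**DEFINITION 1.1** *Let $\nu$ be a distribution on $[0,1]$ whose support contains $1$ and whose mean is $\delta<1$. An instance is $\nu$-product if, for some $b^h\in\mathbb R^m_+$, its scenarios are $b(\xi)=(b^h_1\xi_1,\dots,b^h_m\xi_m)$ for $\xi\in[0,1]^m$, where the $\xi_j$ are independent with distribution $\nu$.*

For such an instance, $z_{Rob}(b)=\min_{x\ge 0}\{c^Tx+Q(x,b^h)\}$. The argument of [2, Section 2] gives, by Jensen's inequality and homogeneity,

$$F(x)\ \ge\ c^Tx+Q(x,\delta b^h)\ \ge\ \delta\, z_{Rob}(b).\tag{1.2}$$

The instance with the single constraint $y\ge b$ is tight. Thus, the worst stochasticity gap of $\nu$ is $1/\delta$. It equals two if $\nu$ is symmetric about $1/2$.

**DEFINITION 1.2** *A $\nu$-product instance has exposure at most $\lambda\ge1$ if some optimal first-stage solution $x^*$ satisfies $Q(x^*,b^h)\le\lambda\, z_{Rob}(b)$.*

For example, suppose that $A\ge0$ and that every first-stage activity is available in the second stage at no more than $\lambda$ times its price. Then $Q(x,b^h)\le Q(0,b^h)\le\lambda z_{Rob}(b)$ for all $x\ge 0$.

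**DEFINITION 1.3** *A scenario-based algorithm is given $\nu,c,b^h,\lambda$ and the dimensions. It examines a scenario by choosing any $\xi\in\mathbb R^m_+$, and it receives the whole function $x\mapsto Q(x,b(\xi))$, together with some subgradient in $\xi$ at each $x$ where one exists. Its choices may be random and adaptive, and its computation is unrestricted.*

This covers sampling, adaptive importance sampling and deterministic scenario generation. The robust solution examines one scenario, the all-ones vector $\mathbf 1$.

**DEFINITION 1.4** *Let $\zeta$ have distribution $\nu$, and let $\alpha\ge1$. A number $\gamma\in(0,1]$ is admissible for $\alpha$ if*

$$\gamma\log\mathbb E\big[e^{f(\zeta/\alpha)/\gamma}\big]\ \le\ \log\mathbb E\big[e^{f(\zeta)}\big]\tag{1.3}$$

*for every convex nondecreasing $f:\mathbb R_+\to\mathbb R$. The scenario exponent $\Gamma_\nu(\alpha)$ is the infimum of the admissible numbers.*

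**1.2 Our Contributions.**

**Approximability threshold.** For every fixed $\nu$, we show that any constant ratio below $1/\delta$ is NP-hard on $\nu$-product instances. The robust solution is therefore an optimal polynomial-time approximation. To our knowledge, no constant-factor hardness was known for independent uniform right hand sides with fixed complete recourse.

**Scenario complexity.** Let $1<\alpha<1/\delta$, and consider $\nu$-product instances of exposure at most $\lambda$. If $\gamma>\Gamma_\nu(\alpha)$, then $O(n^2\lambda^\gamma)$ scenarios suffice for ratio $\alpha$. If $\gamma<\Gamma_\nu(\alpha)$ and $\lambda$ is large, then no scenario-based algorithm attains this ratio with $\lambda^\gamma$ scenarios. The exponent is always less than one, and it vanishes exactly when $\alpha$ reaches the stochasticity gap. Table 1 gives some values.

| Ratio $\alpha$ | $1.1$ | $1.2$ | $1.5$ | $2$ |
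|---|---|---|---|---|
| $\Gamma_\nu(\alpha)$ for uniform $\nu$ | $0.55$ | $0.31$ | $0.055$ | $0$ |
| Supremum over symmetric $\nu$ | $0.82$ | $0.67$ | $0.33$ | $0$ |

Table 1: Rounded values of the scenario exponent, from the formulas in Theorem 3.2.

**Cost uncertainty.** Suppose that $(b,d)$ has a symmetric distribution with unimodal cost marginals, such as the uniform distribution on any symmetric convex set. No independence is needed. We obtain ratio $2+\epsilon$ from a number of samples that is polynomial in $n$ and $1/\epsilon$ and does not depend on $\lambda$. On the same class, the robust solution can lose a factor $n_2+1$ [2, Theorem 3.1]. We also show that symmetry alone is not enough.

**Outline.** Section 2 proves the hardness result. Section 3 determines the scenario complexity. Section 4 treats cost uncertainty.

**2. Approximability Threshold under Right Hand Side Uncertainty.** In this section, we prove the following theorem.

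**THEOREM 2.1** *Fix $\nu$ and $1\le\alpha<1/\delta$. On $\nu$-product instances, it is NP-hard to estimate $z_{Stoch}(b)$ within a factor $\alpha$, and it is NP-hard to find $x$ with $F(x)\le\alpha z_{Stoch}(b)$. A randomized polynomial-time algorithm with ratio $\alpha$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $n_1=1$, $b^h=\mathbf 1$, the entries of $A$ and $B$ lie in $\{0,\pm1\}$, and the second stage is always feasible. The costs are written in binary.*

We reduce from label cover. An instance is a bipartite graph on $V\cup V'$, in which all vertices of $V$ have the same positive degree, with a map $\pi_{vv'}:[k]\to[k]$ on each edge. A labeling $\ell$ satisfies the edge $vv'$ if $\pi_{vv'}(\ell(v))=\ell(v')$. For every $\sigma>0$ there is a $k$ for which it is NP-hard to distinguish the following two cases [1, 18, 10]:

- YES: some labeling satisfies all edges.
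- NO: every labeling satisfies at most a fraction $\sigma$ of the edges.

Let $r=|V|$. We create one row for each triple $(v,a,i)\in V\times[k]\times[k]$. Let $Gw=0$ denote the following equations:

(i) $w_{v,a,i}=w_{v,a,1}$ for all $v,a,i$;

(ii) $\sum_a w_{v,a,1}$ is the same for all $v\in V$;

(iii) for each $v'\in V'$ and $a'\in[k]$, the sum $\sum_{a:\,\pi_{vv'}(a)=a'}w_{v,a,1}$ is the same for all edges $vv'$ at $v'$.

The matrix $G$ has entries in $\{0,\pm1\}$. The first-stage variable $x$ has unit cost, and the second stage is

$$Q(x,b)=\min\{\lambda y_0\mid (x+y_0)\mathbf 1+G^T(y^+-y^-)\ge b,\ \ y_0,y^+,y^-\ge0\}.$$

By linear programming duality, for $x\ge 0$ and $b\ge0$,

$$Q(x,b)=\lambda\,(Z(b)-x)^+,\qquad Z(b)=\max\{w^Tb\mid w\ge0,\ Gw=0,\ \mathbf 1^Tw\le1\}.$$

Note that $Z\le1$ on the unit hypercube. A satisfying labeling will produce a rare scenario with $Z$ close to one. The next lemma shows that otherwise even a moderate excess of $Z$ over $\delta$ is far rarer.

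**LEMMA 2.1** *In the NO case, for every $\eta>0$,*
$$\Pr[Z(b)>\delta+\eta]\le\big(\sqrt2\,e^{-\eta^2/\sigma}\big)^{rk}.$$

PROOF. Let $w\ge0$ satisfy $Gw=0$ and $\mathbf 1^Tw=1$. By (i) and (ii), $p_v(a)=rk\,w_{v,a,1}$ is a probability distribution on $[k]$. By (iii), all the images of these distributions at a vertex $v'$ coincide; call the common image $p_{v'}$. Label the vertices independently from these distributions. The edge $vv'$ is satisfied with probability $\sum_{a'}p_{v'}(a')^2\ge\sum_ap_v(a)^2$. Since the degrees in $V$ are equal,

$$\frac1r\sum_{v,a}p_v(a)^2\le\sigma.$$

Let $Y_{v,a}=\frac1k\sum_i b_{v,a,i}-\delta$. By the Cauchy–Schwarz inequality,

$$w^Tb=\delta+\frac1r\sum_{v,a}p_v(a)Y_{v,a}\le\delta+\Big(\frac\sigma r\sum_{v,a}Y_{v,a}^2\Big)^{1/2}.$$

The right side does not depend on $w$, so it bounds $Z(b)$. Hence, $Z(b)>\delta+\eta$ implies $k\sum_{v,a} Y_{v,a}^2>rk\eta^2/\sigma$.

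By Hoeffding's lemma, $\mathbb E[e^{sY_{v,a}}]\le e^{s^2/(8k)}$ for all $s$. If $g$ is an independent standard normal variable, then

$$\mathbb E\big[e^{kY_{v,a}^2}\big]=\mathbb E\big[e^{\sqrt{2k}\,gY_{v,a}}\big]\le\mathbb E\big[e^{g^2/4}\big]=\sqrt2 .$$

The $rk$ variables $Y_{v,a}$ are independent, and Markov's inequality completes the proof. $\square$

**PROOF OF THEOREM 2.1.** We fix the constants in the following order. Choose $\eta\in(0,1/2)$ such that

$$\alpha\,\frac{\delta+2\eta}{1-2\eta}<1-\alpha\eta.\tag{2.1}$$

Let $p=\nu([1-\eta,1])>0$. Choose an integer $L$ with $2^Lp\ge\eta^{-2}$, and then $\sigma$ with $2^{L+1/2}e^{-\eta^2/\sigma}\le\eta$. This determines $k$. Set $\lambda=2^{Lrk}$, which has polynomially many bits.

In the YES case, let $\ell$ satisfy all edges. The vector $w$ that is uniform on the $rk$ rows $(v,\ell(v),i)$ satisfies $Gw=0$. Therefore, $Z(b)\ge1-\eta$ with probability at least $p^{rk}$, and

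$$F(x)\ge\lambda p^{rk}\eta\ge1/\eta\qquad\text{for all }x\le1-2\eta.\tag{2.2}$$

Since $F(x)\ge x$ and $F(1)=1$, we have $1-2\eta\le z_{Stoch}(b)\le1$.

In the NO case, Lemma 2.1 gives

$$z_{Stoch}(b)\le F(\delta+\eta)\le\delta+\eta+\big(2^{L+1/2}e^{-\eta^2/\sigma}\big)^{rk}\le\delta+2\eta.\tag{2.3}$$

By (2.1), an estimate within a factor $\alpha$ separates the two cases.

Now let $x$ be the output of an algorithm with ratio $\alpha$, and consider the event $x>1-2\eta$. In the YES case, its probability is at least $1-\alpha\eta$, by (2.2). In the NO case, its probability is at most the left side of (2.1), by (2.3). A deterministic algorithm thus decides label cover. A randomized one does so with bounded error after a constant number of repetitions. $\square$

The reduction uses an exponentially large $\lambda$. The next section shows that a polynomial value would not do, and quantifies the dependence.

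**3. Scenario Complexity below the Threshold.** In this section, we prove the following main theorem.

**THEOREM 3.1** *Fix $\nu$ and $1<\alpha<1/\delta$. Consider $\nu$-product instances of exposure at most $\lambda$.*

*(a) If $\gamma>\Gamma_\nu(\alpha)$, there is a scenario-based algorithm with ratio $\alpha$ that examines $O(n^2\lambda^\gamma)$ scenarios. Given $A$, $B$ and $d$, it solves the robust problem and one linear program with that many copies of the second stage.*

*(b) If $0<\gamma<\Gamma_\nu(\alpha)$ and $\lambda$ is sufficiently large, no scenario-based algorithm that examines at most $\lambda^\gamma$ scenarios has ratio $\alpha$. This holds even for instances with $n_1=1$ and $n=O(\log^2\lambda)$.*

*The implied constants depend only on $\nu$, $\alpha$ and $\gamma$.*

We first record the basic properties of the exponent. Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, so that (1.3) reads

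$$\|e^{f(\zeta/\alpha)}\|_{1/\gamma}\le\mathbb E[e^{f(\zeta)}].$$

The left side is nonincreasing in $\gamma$, and $\gamma=1$ is admissible. Thus, every $\gamma\in(\Gamma_\nu(\alpha),1]$ is admissible.

**LEMMA 3.1** *The exponent $\Gamma_\nu(\alpha)$ is a convex function of $1/\alpha$, and hence is continuous for $\alpha>1$. It is zero for $\alpha\ge1/\delta$. For $1<\alpha<1/\delta$,*
$$0<\Gamma_\nu(\alpha)\le\frac{1/\alpha-\delta}{1-\delta}<1.\tag{3.1}$$

PROOF. Let $\gamma_i$ be admissible for $1/a_i$, $i=1,2$. For $\theta\in[0,1]$, let $a=\theta a_1+(1-\theta)a_2$ and $\gamma=\theta\gamma_1+(1-\theta)\gamma_2$. The convexity of $f$ and Hölder's inequality give

$$\|e^{f(a\zeta)}\|_{1/\gamma}\le\|e^{f(a_1\zeta)}\|_{1/\gamma_1}^{\theta}\,\|e^{f(a_2\zeta)}\|_{1/\gamma_2}^{1-\theta}\le\mathbb E[e^{f(\zeta)}].$$

This proves convexity. If $\alpha\ge1/\delta$, then $e^{f(\zeta/\alpha)}\le e^{f(\delta)}\le\mathbb E[e^{f(\zeta)}]$, so every $\gamma$ is admissible. The upper bound in (3.1) follows by convexity, as $\Gamma_\nu(1)\le1$.

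If $\alpha<1/\delta$, fix a small $\theta>0$ with $\log\mathbb E[e^{\theta\zeta}]<\theta/\alpha$. For $f(t)=\theta t$, the left side of (1.3) tends to $\theta/\alpha$ as $\gamma\to0$. Hence, small $\gamma$ is not admissible. $\square$

**3.1 An Upper Bound by Scaled Sampling.** A sample of size about $\lambda^\gamma$ can certify that a large recourse cost has probability at most about $\lambda^{-\gamma}$. We show that scaling the solution reduces this probability to about $1/\lambda$. The first step is a hypercontractive inequality for convex nondecreasing functions. The induction on the dimension in its proof is the standard one for such inequalities (see Kwapień and Woyczyński [15]).

**LEMMA 3.2** *Let $\gamma$ be admissible for $\alpha$, and let $\beta>\alpha$. There is $q\ge1$, independent of $m$, such that every convex nondecreasing $h:\mathbb R^m_+\to\mathbb R_+$ satisfies*
$$\|h(\xi/\beta)\|_{q/\gamma}\le\|h(\xi)\|_q.\tag{3.2}$$

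PROOF. Let $a=1/\beta$ and $\kappa=\alpha/\beta<1$. Choose $s_0\in(0,1/2]$ such that $1+u\ge e^{\kappa u}$ for $0\le u\le4s_0$. Then choose $q\ge 1$ such that

$$\Big(1+s_0\frac{1-a}2\Big)^q\,\Pr\Big[\zeta\ge\frac{1+a}2\Big]\ge1.\tag{3.3}$$

First let $m=1$. If $h(a)=0$, the left side of (3.2) is zero, so we may normalize $h(a)=1$. Let $s$ be the left derivative of $h$ at $a$. Replace $h(t)$ by $1+s(t-a)$ for $t\ge a$. This leaves the left side of (3.2) unchanged and does not increase the right side.

If $s\ge s_0$, the right side is at least one by (3.3), while the left side is at most one.

If $s<s_0$, then $1-s_0\le h\le1+s_0$ on $[0,1]$. The function $u=h/h(0)-1$ is convex and nondecreasing, with $u(0)=0$ and $u\le4s_0$ on $[0,1]$. By convexity, $u(\zeta/\beta)\le\kappa\,u(\zeta/\alpha)$. With $f=q\kappa u$, we obtain

$$\big\|(1+u(\zeta/\beta))^q\big\|_{1/\gamma}\le\big\|e^{f(\zeta/\alpha)}\big\|_{1/\gamma}\le\mathbb E\big[e^{f(\zeta)}\big]\le\mathbb E\big[(1+u(\zeta))^q\big],$$

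where the middle inequality is (1.3) and the last follows from the choice of $s_0$. Taking $q$-th roots gives (3.2).

For $m>1$, write $\xi=(\xi',\xi_m)$ and let $\bar h(t)=\|h(\xi',t)\|_q$. Since $h\ge0$ and $q\ge1$, the function $\bar h$ is convex and nondecreasing. Applying the induction hypothesis for each fixed $\xi_m$, and then the case $m=1$, we get

$$\|h(\xi/\beta)\|_{q/\gamma}\le\|\bar h(\xi_m/\beta)\|_{q/\gamma}\le\|\bar h(\xi_m)\|_q=\|h(\xi)\|_q.\qquad\square$$

Call a set $C\subseteq\mathbb R^m_+$ *down-closed* if $0\le u\le v$ and $v\in C$ imply $u\in C$.

**LEMMA 3.3** *Let $\gamma$ be admissible for $\alpha$, and let $\beta>\alpha$. There is $K\ge1$, independent of $m$, such that every closed, convex, down-closed $C\subseteq\mathbb R^m_+$ satisfies*
$$\Pr[\xi\notin\beta C]\le\big(K\Pr[\xi\notin C]\big)^{1/\gamma}.$$

PROOF. Let $\pi=\Pr[\xi\notin C]$. We will take $K\ge2/\delta$, so we may assume that $\pi\le\delta/2$. The point $\mathbb E[\xi\mid\xi\in C]$ lies in $C$, and each of its coordinates is at least $\delta-\pi\ge\delta/2$. Therefore, the gauge $Z(u)=\inf\{s>0\mid u\in sC\}$ is finite, convex and nondecreasing on $\mathbb R^m_+$, and $Z\le2/\delta$ on $[0,1]^m$.

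Fix $\beta_0\in(\alpha,\beta)$, and let $q$ be given by Lemma 3.2 for $\beta_0$. Let $h=(Z-1)^+$, so that $\mathbb E[h(\xi)^q]\le(2/\delta)^q\pi$. If $\xi\notin\beta C$, then $h(\xi/\beta_0)\ge\beta/\beta_0-1$. By Markov's inequality and (3.2),

$$\Pr[\xi\notin\beta C]\le\left[\Big(\frac{2}{\delta(\beta/\beta_0-1)}\Big)^q\pi\right]^{1/\gamma}.\qquad\square$$

We also need a standard uniform convergence bound. We state it with uncertain costs, for use in Section 4.

**LEMMA 3.4** *Let $M>0$ and $\eta,\tau,\rho\in(0,1/2]$. Let $T(x)=\mathbb E_\mu[\min\{Q(x,b,d),M\}]$, and let $\hat T(x)$ be the corresponding average over $N$ independent scenarios. There is an absolute constant $c_1$ such that, if*
$$N\ge\frac{c_1}{\eta^2\tau}\Big(n^2\log\frac1\tau+\log\frac1\rho\Big),$$
*then with probability at least $1-\rho$, all $x\geq 0$ satisfy $T(x)-\hat T(x)\le\eta\,(T(x)+\hat T(x)+\tau M)$.*

PROOF. Li et al. [16] prove the following for a class of $[0,1]$-valued functions of pseudo-dimension $D$. Given $O(\eta^{-2}\tau^{-1}(D\log\frac1\tau+\log\frac1\rho))$ samples, with probability at least $1-\rho$, the mean $u$ and sample mean $\hat u$ of every function in the class satisfy $|u-\hat u|\le\eta(u+\hat u+\tau)$. It remains to show that the functions $\min\{Q(x,\cdot,\cdot),M\}/M$ have pseudo-dimension $O(n^2)$.

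By Farkas' lemma, $Q(x,b,d)\le t$ if and only if $w^T(b-Ax)\le w_0t$ for every extreme ray of the cone $\{(w,w_0)\ge0\mid B^Tw\le w_0d\}$. There are at most $2^{n+1}$ such rays. Thus, the outcomes of $s$ comparisons of the form $\min\{Q(x,b,d),M\}\le t$ are determined by the position of $x$ relative to at most $s2^{n+1}$ halfspaces. These halfspaces give at most $(s2^{n+1}+1)^{n}$ membership patterns. If all $2^s$ outcomes occur, then $s=O(n^2)$. $\square$

**PROOF OF THEOREM 3.1(a).** By Lemma 3.1, we can choose $\gamma_0<\min\{\gamma,1\}$ and $1<\alpha_0<\beta<\alpha$ with $\Gamma_\nu(\alpha_0)<\gamma_0$. Let $K$ be given by Lemma 3.3 for $\gamma_0,\alpha_0,\beta$. Choose $\eta\in(0,1/2]$ with $\beta(1+8\eta/\delta)\le\alpha$.

If $z_{Rob}(b)=0$, the robust solution is optimal. Otherwise, scale the costs so that $z_{Rob}(b)=1$. Let $M=4K(\lambda/\eta)^{\gamma_0}$, and take $N$ from Lemma 3.4 with $\tau=1/M$ and $\rho=\eta/\lambda$. Since $\gamma_0<\gamma$, we have $N=O(n^2\lambda^\gamma)$. Draw $N$ scenarios $b^1,\dots,b^N$ and solve the linear program

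$$\hat z=\min\Big\{c^Tx+\frac1N\sum_{i=1}^NQ(x,b^i)\ \Big|\ x\ge0,\ Q(x,b^h)\le\lambda\Big\}.\tag{3.4}$$

Let $\hat x$ be an optimal solution. The algorithm outputs $\beta\hat x$.

The robust solution and the optimal solution $x^*$ of Definition 1.2 are both feasible in (3.4). Therefore, $\hat z\le1$ and $\mathbb E[\hat z]\le z_{Stoch}(b)$. Also, in every scenario,

$$Q(\beta\hat x,b)=\beta\,Q(\hat x,b/\beta)\le\beta\lambda,\tag{3.5}$$

so the output is feasible and $F(\beta\hat x)\le\beta(\hat z+\lambda)$.

Suppose that the event of Lemma 3.4 occurs. Since $\hat T(\hat x)\le\hat z\le1$,

$$T(\hat x)\le\frac{(1+\eta)\hat T(\hat x)+\eta}{1-\eta}\le\hat T(\hat x)+6\eta\le4.$$

The set $C=\{\xi\ge0\mid Q(\hat x,b(\xi))\le M\}$ is closed, convex and down-closed, and $\Pr[\xi\notin C]\le T(\hat x)/M\le 4/M$. By Lemma 3.3,

$$\Pr[\xi\notin\beta C]\le(4K/M)^{1/\gamma_0}=\eta/\lambda.$$

If $\xi\in\beta C$, then $Q(\hat x,b(\xi)/\beta)\le\min\{Q(\hat x,b(\xi)),M\}$. Using (3.5) for the remaining scenarios, we obtain

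$$F(\beta\hat x)\le\beta\big(c^T\hat x+T(\hat x)+\eta\big)\le\beta(\hat z+7\eta).$$

The event of Lemma 3.4 fails with probability at most $\eta/\lambda$. Hence,

$$\mathbb E[F(\beta\hat x)]\le\beta\big(z_{Stoch}(b)+8\eta\big)\le\alpha\, z_{Stoch}(b),$$

where the last inequality uses $z_{Stoch}(b)\ge\delta$, from (1.2). $\square$

**3.2 A Matching Lower Bound.** We turn any function that violates (1.3) into a family of hard instances. Each instance has a public constraint on all the demands and a hidden constraint on a few of them. Hiding a random subset in this way is a familiar technique for oracle lower bounds (see, for example, Feige et al. [12]). Here, the public constraint is chosen so that no query, typical or not, detects the hidden one much more often than a random scenario does.

**PROOF OF THEOREM 3.1(b).** Since $\gamma$ is not admissible for $\alpha$, some $f$ violates (1.3). Subtracting a constant, we may assume that $f(0)=0$. The violation is strict, so it persists if we replace $f$ by a fine piecewise linear interpolant on $[0,1]$ and replace $\alpha$ by a slightly larger number $\beta$. Let $g$ be a piecewise linear interpolant of $e^f$ on $[0,1]$. It is convex and nondecreasing, and $g\ge e^f$ on $[0,1]$. If the grid is fine enough, there is a constant $R$ such that

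$$\log\mathbb E[g(\zeta)]<\log R<\gamma\,\psi(1/\gamma),\qquad\text{where }\psi(\theta)=\log\mathbb E\big[e^{\theta f(\zeta/\beta)}\big].\tag{3.6}$$

The variable $f(\zeta/\beta)$ is not almost surely constant, since otherwise $f(\zeta)\ge f(\zeta/\beta)$ would contradict (3.6). Hence, both $t=\psi'(1/\gamma)$ and $D=t/\gamma-\psi(1/\gamma)$ are positive. By Cramér's theorem [8, Theorem 2.2.3], for independent copies $\zeta_i$ of $\zeta$,

$$\Pr\Big[\sum_{i=1}^rf(\zeta_i/\beta)>rt\Big]\ge e^{-rD-o(r)}.\tag{3.7}$$

By (3.6), $\gamma D<t-\log R$. Choose $D'>D$ such that

$$\gamma D'<t-\log R,\tag{3.8}$$

and let $r=\lfloor(\log\lambda)/D'\rfloor$. All limits below are taken as $\lambda\to\infty$.

*The instances.* There are $r^2$ uncertain rows, each with $b^h_j=1$, divided into $r$ blocks of size $r$. We identify $\xi$ with its coordinates in these rows. For a set $S$ containing one index from each block, let

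$$C_0=\Big\{u\in[0,1]^{r^2}\ \Big|\ \sum_jg(u_j)\le r^2R\Big\},\qquad C_S=\Big\{u\in C_0\ \Big|\ \sum_{j\in S}f(u_j)\le rt\Big\}.$$

Let $Z_0\le Z_S$ be the gauges of these sets. Since $g(0)<R$ and $f(0)<t$, there is a constant $J$ such that $Z_S\le J$ on the unit hypercube, for all $r$ and $S$.

Instance $S$ has one first-stage variable $x$ with unit cost. Its second stage has non-negative variables $y_0,p_j,u_j,v_j$, and only $y_0$ has a cost, equal to $\lambda$. Writing $s=x+y_0$, the constraints are

$$
\begin{aligned}
&p_j\ge\xi_j,\qquad s\ge p_j &&\text{for all }j,\\
&u_j\ge ap_j+a's &&\text{for all }j\text{ and each affine piece }z\mapsto az+a'\text{ of }g,\\
&v_j\ge ap_j+a's &&\text{for all }j\in S\text{ and each affine piece }z\mapsto az+a'\text{ of }f,\\
&r^2Rs\ge\textstyle\sum_ju_j,\qquad rts\ge\sum_{j\in S}v_j.
\end{aligned}
$$

This is an instance of (1.1) with $n=O(r^2)$, in which all rows other than $p_j\ge\xi_j$ have right hand side zero. The constraints can be met if and only if $\xi\in sC_S$. Therefore, the recourse cost is $\lambda(Z_S(\xi)-x)^+$.

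Instance $0$ omits the constraints involving $v$ and is padded to the same dimensions. Its recourse cost is $\lambda(Z_0(\xi)-x)^+$. In every instance, the robust cost is the gauge of $\mathbf 1$, so the exposure is at most $\lambda$. Let $F_0$ and $F_S$ denote the objective functions.

*The costs.* By (3.6) and Hoeffding's inequality, $\Pr[\xi\notin C_0]\le e^{-\Omega(r^2)}$. Since $\lambda=e^{O(r)}$,

$$F_0(1)\le1+\lambda J\Pr[\xi\notin C_0]=1+o(1).\tag{3.9}$$

Fix $\beta'\in(\alpha,\beta)$. For $x\le\beta'$, inequality (3.7) gives

$$F_S(x)\ge\lambda(\beta-\beta')\Pr[\xi\notin\beta C_S]\ge(\beta-\beta')\,e^{r(D'-D)-o(r)}\to\infty.$$

On the other hand, $F_S(J)=J$. Thus, an algorithm with ratio $\alpha$ outputs $x\le\beta'$ on instance $S$ with probability $o(1)$, uniformly in $S$.

*The queries.* Choose $S$ uniformly at random. Fix a query $\xi\ne0$, and let $u=\xi/Z_0(\xi)\in C_0$. Then $Z_S(\xi)\ne Z_0(\xi)$ only if $\sum_{j\in S}f(u_j)>rt$. By Markov's inequality, this has probability at most

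$$e^{-rt}\prod_{\text{blocks }I}\Big(\frac1r\sum_{j\in I}e^{f(u_j)}\Big)\le e^{-rt}\Big(\frac1{r^2}\sum_jg(u_j)\Big)^r\le e^{-r(t-\log R)},\tag{3.10}$$

where the first inequality follows from $e^f\le g$ and the arithmetic-geometric mean inequality.

If $Z_S(\xi)=Z_0(\xi)$, as is always the case for $\xi=0$, we let instance $S$ give the same answer as instance $0$. This is valid for the subgradients too, because the recourse cost of instance $0$ is a convex minorant of that of instance $S$ and agrees with it at the query.

Fix the random choices of the algorithm and run it on instance $0$. It makes at most $\lambda^\gamma\le e^{\gamma D'(r+1)}$ queries, which do not depend on $S$. By (3.8) and (3.10), it receives the same answers on instance $S$ with probability $1-o(1)$. Therefore, an algorithm with ratio $\alpha$ outputs $x>\beta'$ on instance $0$ with probability $1-o(1)$. Its expected cost there is at least $\beta'-o(1)$. This contradicts (3.9), as $\beta'>\alpha$. $\square$

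**3.3 Special Case of Symmetric Distributions.** We now evaluate the exponent. Let $\Lambda(\theta)=\log\mathbb E[e^{\theta\zeta}]$ and $I(s)=\sup_{\theta\ge0}\{\theta s-\Lambda(\theta)\}$.

**THEOREM 3.2** *Let $1<\alpha<2$.*

*(a) If $\nu$ is uniform on $[0,1]$, so that $\Lambda(\theta)=\log\frac{e^\theta-1}{\theta}$, then*
$$\Gamma_\nu(\alpha)=\sup_{\alpha/2<s<1}\frac{I(s/\alpha)}{I(s)}.$$

*(b) The supremum of $\Gamma_\nu(\alpha)$ over all $\nu$ symmetric about $1/2$ is $2/\alpha-1$.*

PROOF. For any $\nu$, inequality (1.3) holds for all nondecreasing affine $f$ if and only if $\gamma\Lambda(\theta/(\alpha\gamma))\le\Lambda(\theta)$ for all $\theta\ge0$. Taking convex conjugates, this is equivalent to

$$I(s/\alpha)\le\gamma I(s)\quad\text{for all }s.\tag{3.11}$$

(a) Here $I$ is zero for $s\le1/2$ and infinite for $s\ge1$. It therefore suffices to show that the affine case of (1.3) implies the general case.

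Let $f$ be convex and nondecreasing, and let $a=1/\alpha$. By the intermediate value theorem, there is a nondecreasing affine function $\ell$ with $\ell(a)=f(a)$ and $\int_0^ae^\ell=\int_0^ae^f$. The convex function $f-\ell$ vanishes at $a$, and on $[0,a]$ it either vanishes identically or takes both signs. In both cases, there is $t_0\in[0,a]$ such that

$$f\ge\ell\text{ on }[0,t_0),\qquad f\le\ell\text{ on }[t_0,a],\qquad f\ge\ell\text{ on }[a,1].$$

It follows that $\int_0^1e^f\ge\int_0^1e^\ell$. For $p=1/\gamma\ge1$, we have on $[0,a]$

$$e^{pf}-e^{p\ell}\le p\,e^{(p-1)f}(e^f-e^\ell)\le p\,e^{(p-1)f(t_0)}(e^f-e^\ell).$$

The first inequality follows from the convexity of $z^p$, and the second from the signs above and the monotonicity of $f$. Integrating gives $\int_0^ae^{pf}\le\int_0^ae^{p\ell}$. Thus, replacing $f$ by $\ell$ does not decrease the left side of (1.3) and does not increase the right side.

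(b) The upper bound is (3.1) with $\delta=1/2$. For the lower bound, let $\nu$ have mass $\epsilon$ at each of $0$ and $1$, and the rest at $1/2$. Then $I(1)=\log(1/\epsilon)$. For $\theta=2\log(1/\epsilon)$, we have $\Lambda(\theta)\le\theta/2+\log2$, so

$$I(1/\alpha)\ge(2/\alpha-1)\log(1/\epsilon)-\log2.$$

Every admissible $\gamma$ satisfies (3.11) at $s=1$. Letting $\epsilon\to0$ proves the claim. $\square$

Therefore, for every fixed symmetric $\nu$ and $0<\gamma<1$, any ratio above $2/(1+\gamma)$ can be attained with $O(n^2\lambda^\gamma)$ scenarios, and no better curve holds for all symmetric $\nu$. The two ends of this curve are the robust solution and ordinary sampling.

**4. Approximability under Cost and Right Hand Side Uncertainty.** In this section, the uncertainty set lies in $\mathbb R_+^{m+n_2}$, and both the set and the measure $\mu$ are symmetric about a point $(b^0,d^0)$ of the set. Every scenario then satisfies $b\le2b^0$ and $d\le2d^0$ [2, Lemma 2.3].

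**4.1 Unimodal Costs.** We call $d_j$ *unimodal* if its distribution function is convex on $(-\infty,d_j^0)$. This holds for deterministic costs and for every symmetric log-concave $\mu$.

**THEOREM 4.1** *Suppose that each $d_j$ is unimodal, and let $\epsilon\in(0,1)$. Given $(b^0,d^0)$ and $O(n^6\epsilon^{-2}\log(2/\epsilon))$ independent samples from $\mu$, we can obtain ratio $2+\epsilon$ for $\Pi_{Stoch}(b,d)$ by solving two linear programs of polynomial size.*

The instances of Theorem 2.1 with uniform $\nu$ belong to this class, so the constant two is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The idea of the proof is that doubling an optimal solution makes its worst-case cost polynomially bounded.

**LEMMA 4.1** *For every $x\geq 0$, we have $Q(x,b^0,d^0)\le4n_2\,\mathbb E_\mu[Q(x,b,d)]$.*

PROOF. Let $t=1/(2n_2)$. By unimodality and symmetry, $\Pr[d_j<td^0_j]\le t/2$. Thus, the event

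$$E=\{td^0\le d\le(2-t)d^0\}$$

has probability at least $1-n_2t=1/2$. This event is symmetric, so $\mathbb E_\mu[b\mid E]=b^0$. By monotonicity in $d$ and Jensen's inequality in $b$,

$$\mathbb E_\mu[Q(x,b,d)]\ge\frac t2\,\mathbb E_\mu[Q(x,b,d^0)\mid E]\ge\frac t2\,Q(x,b^0,d^0).\qquad\square$$

**PROOF OF THEOREM 4.1.** Solve the nominal problem $z^0=\min_{x\ge0}\{c^Tx+Q(x,b^0,d^0)\}$, and let $x^0$ be an optimal solution. Then $F(2x^0)\le2c^Tx^0+Q(2x^0,2b^0,2d^0)\le4z^0$. Together with Lemma 4.1, this gives

$$\frac{z^0}{4n_2}\le z_{Stoch}(b,d)\le4z^0.\tag{4.1}$$

If $z^0=0$, output $2x^0$. Otherwise, let $M=64n_2z^0$ and

$$X=\{x\ge0\mid Q(x,2b^0,2d^0)\le M\}.$$

Every $x\in X$ is feasible in all scenarios, with recourse cost at most $M$. Take $N$ from Lemma 3.4 with $\tau=1/2$ and $\rho=\eta=\epsilon/(1024n_2^2)$. Minimize the sample average of the total cost over $X$, which is a linear program. Output an optimal solution $\hat x$, and let $\hat z$ be the optimal value.

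Consider any $x^*$ with $F(x^*)\le4z^0$. By Lemma 4.1,

$$Q(2x^*,2b^0,2d^0)=4\,Q(x^*,b^0,d^0)\le16n_2F(x^*)\le M,$$

so $2x^*\in X$. Also, $Q(2x^*,b,d)\le Q(2x^*,2b,d)=2Q(x^*,b,d)$. Therefore, $\mathbb E[\hat z]\le F(2x^*)\le2F(x^*)$. Taking the infimum over $x^*$ gives $\mathbb E[\hat z]\le2z_{Stoch}(b,d)$.

By Lemma 3.4, $F(\hat x)\le\hat z+3\eta M$ with probability at least $1-\eta$. In all cases, $F(\hat x)\le\hat z+M$. Hence,

$$\mathbb E[F(\hat x)]\le2z_{Stoch}(b,d)+4\eta M\le(2+\epsilon)\,z_{Stoch}(b,d),$$

where the last inequality uses $M\le256n_2^2\,z_{Stoch}(b,d)$, from (4.1). $\square$

**4.2 A Hard Example for Non-Unimodal Costs.** We show that unimodality cannot be dropped. The proof uses the usual blow-up argument for the hardness of approximate counting (see Jerrum et al. [14]).

**THEOREM 4.2** *Every constant ratio for $\Pi_{Stoch}(b,d)$ is NP-hard, even if $b$ is deterministic and the uncertain costs are independent and uniform on $\{0,1\}$.*

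PROOF. It is NP-hard to decide whether a graph with $h$ vertices and at least one edge has an independent set of size $s$. Replace each vertex by $k=4h$ non-adjacent copies, and join two copies whenever their originals are adjacent. Let $\iota$ be the number of independent sets of the new graph. In the YES case, $\iota\ge2^{ks}$. In the NO case, $\iota\le2^h2^{k(s-1)}=2^{ks-3h}$.

Let the first-stage variable $x$ have cost $c=2^{ks-kh-h}$. The second stage has a variable $z_{uv}$ of zero cost for each edge of the new graph, and a variable $y_v$ of random cost $d_v$ for each vertex. The constraints are

$$x+\sum_{uv}z_{uv}\ge1,\qquad y_v\ge\sum_{u:\,uv\text{ an edge}}z_{uv}\quad\text{for all }v.$$

Then $F(x)=cx+(1-x)^+\bar Q$, where $\bar Q=\mathbb E[\min_{uv}(d_u+d_v)]$, and $z_{Stoch}(b,d)=\min\{c,\bar Q\}$. The minimum over the edges is $1$ or $2$ if the vertices of zero cost form an independent set, and it is $0$ otherwise. Thus, $\iota2^{-kh}\le\bar Q\le2\iota2^{-kh}$.

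In the YES case, $\bar Q\ge2^hc$, so every $x\le1/2$ has ratio at least $2^{h-1}$. In the NO case, $\bar Q\le2^{-h}c$, so every $x\ge1/2$ has ratio at least $2^{h-1}$. Any constant ratio therefore decides the problem for large $h$. $\square$

**5. Conclusions.** For independent right hand sides with a common bounded distribution up to scaling, the stochasticity gap is the best ratio attainable in polynomial time, unless P = NP. Below the gap, the number of scenarios needed grows as an explicit power of the exposure, and no choice of scenarios improves on the exponent attained by sampling with a safety factor. Under symmetric uncertainty with unimodal costs, the threshold remains two, although the robust solution no longer attains it.

Our results have three limitations. The exact lower bound of Theorem 3.1(b) applies to scenario-based algorithms; for algorithms that read the matrices, we prove only NP-hardness, and the best exponent remains open. Both lower bounds for right hand side uncertainty use recourse matrices with negative entries, so pure covering problems may be easier. Finally, the constants in Theorem 3.1(a) depend on $\nu$ and can be large when $\gamma$ is close to $\Gamma_\nu(\alpha)$.

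## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010.

[3] D. Bertsimas, V. Goyal, and X.A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54, 2011.

[4] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[5] M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *APPROX-RANDOM*, pages 257–269, 2005.

[6] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Reduced sample complexity in scenario-based control system design via constraint scaling. arXiv:2411.07361, 2024.

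[7] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344, 2026.

[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[9] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106(3):423–432, 2006.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[11] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. In *IPCO*, pages 439–453, 2007.

[12] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[13] G.A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

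[14] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[15] S. Kwapień and W.A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.

[16] Y. Li, P.M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[17] A. Nemirovski and A. Shapiro. Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*, pages 3–47. Springer, 2006.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[19] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization: Current Trends and Applications*. Springer, 2005.

[20] D.B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53(6):978–1012, 2006.
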